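# Which Games Allow Offline Policy Adaptation? A Polynomial Characterization for KL-Regularized Finite-Horizon Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy adaptation uses logs of a target agent, together with knowledge of the game, to exploit the agent or to cooperate with it. Existing guarantees rest on sufficient conditions, such as logs that visit the relevant states or a small class of target models. We give a necessary and sufficient condition. It applies to every known finite-horizon game with a KL-regularized objective, when the logs are independent state-action pairs and the target's Markov policy lies in a known convex set at each step. The target may be completely unrestricted. The game determines a family of linear statistics, which we call advantage tests. Let $K$ be their metric entropy and $C$ the number of samples needed to estimate one of them. The minimax sample complexity lies between $\max\{C,\sqrt K\}$ and $C(1+K)$, up to polynomial factors and a polynomial change of accuracy, neither involving the number of states. Both ends are attained. The same result holds for adaptation with a certified return. Without regularization, adding a policy entropy characterizes certified adaptation with Markov policies, in the worst case over rewards. All results concern samples, not running time.

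## 1 Introduction

An equilibrium policy protects an agent against every opponent, but it leaves the mistakes of a particular opponent unused. In cooperative games, a policy trained with one partner may fail with another. In both cases the agent should adapt to a specific **target agent**, and records of that agent's past play are often the only information available.

Wu et al. [1] formalized this problem as **offline policy adaptation**: the learner knows the game and holds logs of the target, but cannot interact with it. They show that extrapolation error vanishes for all rewards exactly when a proxy equals the target at every visited state. They then optimize against the worst proxy that agrees with the target on the logged states. In a large game, almost no state is logged. This leaves the basic question open: *in which games can a modest number of logs be used to adapt, by any method?*

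Two familiar answers fail. Learning the target is unnecessary, since some games allow adaptation to targets whose moves cannot be predicted. Good coverage and a small decision space are insufficient. A single binary decision under perfect coverage can require a number of logs that grows with the state space, because the return multiplies the target's probabilities across steps. Section 5 illustrates both facts.

We answer the question for finite-horizon games, Markov targets from a product of convex sets, logs of independent state-action pairs, and an objective that is KL-regularized toward any blueprint policy. We define **advantage tests**, which measure how a change in the target moves the learner's advantages. Their entropy $K$ does not depend on how the logs are collected. The cost $C$ of estimating one test measures coverage. Our main result is

$$\max\{C,\sqrt K\}\ \lesssim\ \text{minimax sample complexity}\ \lesssim\ C\,(1+K).$$

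The notation hides polynomial factors and a polynomial change of accuracy, specified in Theorems 4.5 and 4.6. The lower bound holds for each game separately and for every algorithm. Consequently one method, which fits a proxy to the advantage tests and responds to it, is polynomially sample-efficient whenever any method is.

The lower bound is the main contribution. We run an arbitrary adaptation algorithm on synthetic logs mixed with a small fraction of real ones, and read the value of a test from the change in its policy. A compression argument from communication complexity then shows that an algorithm using $n$ logs can support only about $\exp(n^2)$ distinct tests.

## 2 Related Work

**Opponent exploitation.** Restricted Nash response [2] trades exploitation against exploitability, and Li and Huang [3] add certificates to it. Davis et al. [4] solve extensive-form games under linear constraints estimated from observed play. Our conservative objective combines such constraints with the objective of [1]. Our contribution is to identify which constraints suffice and to prove that estimating them is unavoidable.

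**Offline RL.** Known guarantees use small model classes and partial coverage [5], or structured value classes [6, 7]. KL-regularized objectives are studied in [8, 9]. Lower bounds such as [10] construct particular hard instances. Characterizations that hold class by class are available for linear functionals of convex models [11, 12], and, up to logarithmic factors in the number of actions, for offline bandits [13]. These one-step results are sharper than ours. With several steps, coverage and the size of the decision space no longer determine the answer (Section 5, Case 2). To our knowledge, no polynomial characterization was known for general multi-step problems of our kind.

**Decision-aware model learning.** Fitting a model only through values or policy gradients is an established idea [14, 15, 16, 17], and our upper bound belongs to this line. Our lower bound supplies a converse.

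**Testing and communication.** Sample-testable properties are determined by few statistics [18, 19]. Those statistics are extracted from the tester, whereas ours are given in advance by the game. Lemma A.2 adapts the compression argument of Babai and Kimmel [20], replacing message lengths by likelihood ratios.

## 3 Preliminary

We consider a known two-player game with horizon $H$, finite state sets $S_1,\dots,S_H$, and finite action sets $A$ (learner) and $B$ (target), each of size at least two. The initial distribution, transitions $P_h(s'|s,a,b)$ and learner's rewards $r_h(s,a,b)\ge0$ are known. Rewards sum to at most 1 along every path from every state. The target's rewards play no role.

The target follows an unknown Markov policy $\mu^\star\in\mathcal M=\mathcal M_1\times\dots\times\mathcal M_H$. Each $\mathcal M_h$ is a known nonempty compact convex set of maps $S_h\to\Delta(B)$. The target is *unrestricted* if these sets contain all such maps.

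A *log of size $n$* contains $n$ pairs $(s,b)$ for each step $h$, with $s\sim\nu_h$ and $b\sim\mu^\star_h(\cdot|s)$. All pairs are independent. The tuple $\nu=(\nu_h)$ belongs to an arbitrary known nonempty family $\mathcal N$, which is a singleton when $\nu$ is known.

Fix a Markov blueprint $\pi_0$, such as a uniform or self-play policy, and $\tau\in(0,1]$. The return and the best-response value are

$$J(\pi,\mu)=\mathbb E^{\pi,\mu}\sum_h\Big[r_h-\tau\log\frac{\pi(a_h|\text{history})}{\pi_0(a_h|s_h)}\Big],\qquad V(\mu)=\max_\pi J(\pi,\mu).$$

The best response $\pi_\mu$ is given by the soft Bellman equations, with $V^\mu_{H+1}=0$:

$$Q_h^\mu(s,a,b)=r_h(s,a,b)+\mathbb E_{s'}V^\mu_{h+1}(s'),\qquad Q_h^\mu(s,a)=\sum_b\mu_h(b|s)Q_h^\mu(s,a,b),$$

$$V_h^\mu(s)=\tau\log\sum_a\pi_0(a|s)e^{Q_h^\mu(s,a)/\tau},\qquad \pi_\mu(a|s)=\pi_0(a|s)e^{(Q^\mu_h(s,a)-V^\mu_h(s))/\tau}.$$

All these values lie in $[0,1]$. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for play under $(\pi_\mu,\mu)$. Telescoping gives, for every history-dependent $\pi$,

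$$V(\mu)-J(\pi,\mu)=\tau D_{\rm KL}(\mathbb P^{\pi,\mu}\,\|\,\mathbb P_\mu).\tag{1}$$

Throughout, $\varepsilon\in(0,1/2]$. We study two sample complexities. Each is the least $n\ge1$ for which some randomized algorithm succeeds with probability at least $1-\varepsilon$, for all $\mu^\star\in\mathcal M$ and $\nu\in\mathcal N$. It is infinite if no such $n$ exists.

- **Adaptation, $n(\varepsilon)$:** output a possibly history-dependent $\hat\pi$ with $J(\hat\pi,\mu^\star)\ge V(\mu^\star)-\varepsilon$.
- **Risk-free adaptation, $n^+(\varepsilon)$:** also output a certificate $\hat v$ with $V(\mu^\star)-\varepsilon\le\hat v\le J(\hat\pi,\mu^\star)$.

The second task requires testing performance to be at least the reported training performance. For deterministic $\pi_0$, it amounts to ordinary, unregularized evaluation of $\pi_0$.

## 4 Characterizing Offline Adaptation

We identify the errors of a proxy that affect adaptation in Section 4.1. We give an algorithm that controls them in Section 4.2, and prove the converse in Section 4.3. Section 4.4 treats the unregularized objective. All proofs are in Appendix A.

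### 4.1 Advantage Tests

For $g:S_k\times B\to\mathbb R$ and a step-$k$ policy $y$, write $\langle g,y\rangle=\sum_{s,b}g(s,b)y(b|s)$.

**Definition 4.1.** *Advantage tests and value tests.* Choose $x\in\mathcal M$, steps $h\le k$, and $\psi:S_h\times A\to[-1,1]$. Let

$$g(s,b)=\mathbb E_x\big[\psi(s_h,a_h)\,\mathbf 1\{s_k=s\}\,Q^x_k(s,a_k,b)\big].\tag{2}$$

We call $g$ an advantage test if $\psi$ is *centered*, meaning $\sum_a\pi_x(a|s)\psi(s,a)=0$ for all $s$. We call it a value test if $\psi\equiv1$. The set $\mathcal G_k$ contains all advantage tests at step $k$, and $\mathcal G_k^+$ contains both kinds.

A value test is the gradient of the return with respect to the proxy. An advantage test measures the effect of the proxy's step $k$ on the learner's comparison of actions at step $h$.

**Definition 4.2.** *Entropy and coverage cost.* Let $\|g\|=\max_{y,y'\in\mathcal M_k}\langle g,y-y'\rangle$.

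- $K(\varepsilon)$ is the maximum over $k$ of the logarithm of the smallest size of an $\varepsilon$-net of $\mathcal G_k$ in this seminorm. Nets are subsets of $\mathcal G_k$.
- $C(\varepsilon)$ is the least $n\ge1$ such that, for each $k$ and each single $g\in\mathcal G_k$, some estimator of $\langle g,\mu_k^\star\rangle$ from a log of size $n$ has error at most $\varepsilon$ with probability at least $2/3$, for all $\mu^\star$ and $\nu$.

We define $K^+$ and $C^+$ in the same way from $\mathcal G^+_k$.

The cost $C$ concerns one known linear statistic and involves no decisions. In the basic case it is a truncated concentrability coefficient.

**Proposition 4.3.** *Suppose the target is unrestricted and $\nu$ is known. Let $\omega_g(s)=\max_bg(s,b)-\min_bg(s,b)$, so that $\|g\|=\sum_s\omega_g(s)$. Let $\kappa(\varepsilon)$ be the least $\kappa\ge1$ such that*

$$\sum_s\big(\omega_g(s)-\kappa\nu_k(s)\big)_+\le\varepsilon\quad\text{for all }k\text{ and }g\in\mathcal G_k,$$

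*or infinity if there is none. Then $\kappa(2\varepsilon)/3\le C(\varepsilon)\le\lceil12\kappa(\varepsilon/2)/\varepsilon^2\rceil$. The same holds for $\mathcal G^+_k$ and $C^+$.*

Agreement on tests can replace agreement at every visited state.

**Proposition 4.4.** *Suppose $\mu,y\in\mathcal M$ satisfy $|\langle g,\mu_k-y_k\rangle|\le\alpha$ for all $k$ and $g\in\mathcal G_k$. Then*

$$V(\mu)-J(\pi_y,\mu)\le8H^4\alpha/\tau.$$

*If the hypothesis also holds for value tests, then $|V(\mu)-V(y)|\le H\alpha$.*

### 4.2 Test-Constrained Adaptation

Set $\varepsilon_1=\tau\varepsilon/(27H^4)$. **Test-Constrained Adaptation (TCA)** has three steps.

1. Choose a smallest $\varepsilon_1$-net $\mathcal T_k$ of each $\mathcal G_k$. Split the log into batches of size $C(\varepsilon_1)$. For each $g\in\mathcal T_k$, let $\hat m_g$ be the median of its estimates over the batches.
2. Form the set of *test-consistent* proxies,
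$$\mathcal C=\{\mu\in\mathcal M:\ |\langle g,\mu_k\rangle-\hat m_g|\le\varepsilon_1\ \text{ for all }k,\ g\in\mathcal T_k\}.$$
3. Return $\pi_y$ for any $y\in\mathcal C$.

The risk-free version uses $\mathcal G_k^+$ and $C^+$. It returns an optimal Markov policy $\hat\pi$ and the optimal value $\hat v$ of

$$\max_\pi\min_{\mu\in\mathcal C}J(\pi,\mu).\tag{3}$$

This is the conservative objective of [1], with dataset consistency replaced by test consistency. If $\mathcal C$ is empty, the output is arbitrary.

**Theorem 4.5.** *TCA achieves*

$$n(\varepsilon)\le20\,C(\varepsilon_1)\big(K(\varepsilon_1)+\log(H/\varepsilon)\big).$$

*Its risk-free version achieves the same bound for $n^+$, with $K^+$ and $C^+$.*

### 4.3 A Converse for Every Game

**Theorem 4.6.** *There are an absolute constant $c\in(0,1)$ and a universal polynomial $\Lambda$ in $H,|A|,\log|B|,1/\tau,1/\varepsilon$ such that every instance of Section 3 satisfies*

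$$n\big(c\tau\varepsilon^4/H^2\big)\ \ge\ \frac{\max\{C(\varepsilon),\sqrt{K(\varepsilon)}\}}{\Lambda}.$$

*The same holds for $n^+$, with $K^+$ and $C^+$.*

The algorithm in this theorem need not build a proxy or estimate a value. It only has to return a good policy. Substituting each theorem into the other gives the characterization.

**Corollary 4.7.** *Consider instances of Section 3 indexed by $N$, with $H,|A|,\log|B|,1/\tau\le\mathrm{poly}(N)$ and state spaces of arbitrary size. The following are equivalent.*

1. *Some algorithm adapts with $\mathrm{poly}(N,1/\varepsilon)$ logs for all $\varepsilon$.*
2. *$K(\varepsilon)$ and $C(\varepsilon)$ are at most $\mathrm{poly}(N,1/\varepsilon)$ for all $\varepsilon$.*
3. *TCA adapts with $\mathrm{poly}(N,1/\varepsilon)$ logs for all $\varepsilon$.*

*The same equivalence holds for risk-free adaptation, with $K^+$, $C^+$ and objective (3).*

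### 4.4 Adaptation without Regularization

For $\tau=0$ and one fixed reward, a dominant action can make estimation unnecessary. We therefore quantify over rewards, as Theorem 4.3 of [1] does.

Fix the dynamics, $\mathcal M$ and $\mathcal N$. Let $n_0(\varepsilon)$ be the supremum, over reward functions, of the risk-free sample complexity with $\tau=0$ and Markov output policies. The algorithm knows the reward. Let $K_0$ and $C_0$ be the suprema of $K^+$ and $C^+$ over rewards and deterministic blueprints. They do not depend on $\tau$. Finally, define the policy entropy

$$\Gamma(\varepsilon)=\sup_r\inf_p\sup_{\mu\in\mathcal M}\log\frac1{p\{\pi:\pi\text{ is an unregularized }\varepsilon\text{-best response to }\mu\}},$$

where $p$ ranges over distributions on deterministic Markov policies. This is the logarithm of a fractional covering number in the sense of [21].

**Theorem 4.8.** *Let $\varepsilon_2=\varepsilon/(108H^4)$, and take $\tau=1$ in $\Lambda$. Then*

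$$n_0(\varepsilon)=O\Big(\big(\Gamma(\varepsilon/2)+\log\tfrac1\varepsilon\big)\,C_0(\varepsilon_2)\,\big(K_0(\varepsilon_2)+\log\tfrac H\varepsilon\big)\Big),$$

$$n_0\Big(\frac{c\varepsilon^4}{2H^3}\Big)\ge\frac{\max\{C_0(\varepsilon),\sqrt{K_0(\varepsilon)},\Gamma(\varepsilon)\}}{\Lambda}.$$

## 5 Didactic Examples

In this section $A=B=\{0,1\}$, the target is unrestricted, $\pi_0$ is uniform and $\tau=1$. Asymptotic notation treats $\varepsilon$ as fixed.

The first two cases share a three-step game. The learner either takes a fallback reward of $1/4$ or plays on. If it plays on, chance draws $i\in[m]$ uniformly, and the target chooses a bit at state $i$ of step 2. Bit 0 ends the game with no reward. Bit 1 leads to a state $j\in[m]$ of step 3, where the target's next bit is the reward. The logs are uniform on $[m]$ at both steps, so $C^+=O(1)$.

**Case 1: Adaptation without Prediction.** Suppose $j$ is a fresh uniform draw. At steps 2 and 3, every test is a multiple of the function $(i,b)\mapsto b/m$. Hence $K^+(\varepsilon)\le\log(3/\varepsilon)$, and TCA needs $O(1)$ logs. In contrast, a dataset-consistent proxy can choose 0 at every unlogged state. That approach certifies at most $n/m$ for playing on, even when the true reward is 1.

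**Case 2: The Square Root Is Attained.** Suppose $j=i$. Playing on is worth $F=\frac1m\sum_i\mu_2(1|i)\mu_3(1|i)$.

For $I\subset[m]$ of size $m/2$, take $x_2(1|i)=\mathbf 1\{i\in I\}$ and $x_3(1|i)=1/2$. The best response is uniform, and $\psi=\pm1$ at the root gives the step-3 test $\mathbf 1\{i\in I\}\,b/(2m)$. There are $e^{\Omega(m)}$ such sets with pairwise symmetric differences at least $m/4$. Their tests are $1/8$ apart, so $K(1/20)=\Omega(m)$. By Theorem 4.6, this single binary decision needs $\Omega(\sqrt m)$ logs for small constant $\varepsilon$.

This order is attained. Average $m\mathbf 1\{s=s'\}bb'$ over all $n^2$ pairs of a step-2 record $(s,b)$ and a step-3 record $(s',b')$. The average is unbiased for $F$ and has variance at most $m/n^2+2/n$. Responding to it therefore needs only $O(\sqrt m)$ logs.

**Case 3: The Product Is Attained.** Consider a one-step game with a uniform initial state in $[m]$ and reward $\mathbf 1\{a=b\}$. The logs put mass $1/(Dm)$ on each of these states, where $D\ge1$, and the rest on an irrelevant state. Then $K=O(m)$ by a volume bound, and $C=O(D)$ by Proposition 4.3.

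Draw a deterministic target uniformly. If $n\le Dm/2$, each state is unlogged with probability at least $1/2$. At an unlogged state the expected return is at most $1/2$, while the optimum is $\log\frac{1+e}2>0.62$. The expected regret thus exceeds $0.06$. Regret is always below $1.4$, so $n(1/50)>Dm/2$. This matches Theorem 4.5.

## 6 Applications

### 6.1 Noisy Turn-Based Games

Suppose only the learner's action matters at odd steps, only the target's action matters at even steps, and $H$ is even. After each odd step $h$, the game first draws an intermediate outcome $z$ from a finite set, and then draws $s_{h+1}\sim T_h(\cdot|z)$. Assume that, under every pair of Markov policies, the law of $z$ is at most $D\rho_h$ for a fixed distribution $\rho_h$. Assume also that $\nu$ is known and $\nu_{h+1}=\rho_hT_h$. Let $R(\theta)$ bound the number of singular values above $\theta$ of each operator $T_h:L^2(\nu_{h+1})\to L^2(\rho_h)$.

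**Proposition 6.1.** *For an unrestricted target in such a game, with $\theta=\varepsilon/(12\sqrt D)$,*

$$K^+(\varepsilon)\le2R(\theta)\log(3/\theta),\qquad C^+(\varepsilon)\le\lceil12D/\varepsilon^2\rceil.$$

Take $\pi_0$ uniform and $\tau=\varepsilon/(2H\log|A|)$, so that regularization costs at most $\varepsilon/2$. TCA at accuracy $\varepsilon/2$ then gives an unregularized $\varepsilon$-best response among all policies, with no model class.

- If $T_h(s|z)\le D\nu_{h+1}(s)$, the squared singular values sum to at most $D$. Then $\mathrm{poly}(D,H,\log|A|,1/\varepsilon)$ logs suffice for any number of states. Bounded densities play a similar role in randomized planning [22].
- If $\rho_h$ is uniform on $\{0,1\}^d$ and $T_h$ flips each bit independently with probability $p\in(0,1/2)$, then $R(\theta)\le(d+1)^{\log(1/\theta)/(2p)}$. With the other parameters fixed, the sample size is polynomial in $d$.

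### 6.2 Risk-Free Deviation

The learner may decline to rely on the target at poorly covered states. Choose any set of trusted states, and stop the game at the first untrusted state, paying that state's regularized max-min value. This is another game of the form in Section 3, so Theorems 4.5 and 4.6 characterize it. Its certificates remain valid in the original game if the learner switches to a max-min policy on leaving the trusted set. This construction takes no credit for later returns to trusted states.

### 6.3 Offline Reinforcement Learning

Split each step of an unknown MDP in two. The learner moves from $s$ to $(s,a)$, and the target then chooses the reward and the next state. A logged pair is now an ordinary transition sample. Our results therefore apply to offline RL over any product of compact convex sets of transition and reward laws, with finitely many outcomes and normalized rewards. The number of outcomes enters the lower bound only through $\log|B|$.

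## 7 Conclusion

For every game in our setting, the entropy of the advantage tests and the cost of estimating one of them determine the sample complexity of offline adaptation up to a polynomial. The same tests, together with value tests, give a notion of consistency under which conservative adaptation is polynomially optimal.

The result has limitations. We have not optimized the polynomial losses, and TCA is not claimed to be computationally efficient. The guarantee is minimax over $\mathcal M$. The lower bound uses convexity and independence across steps, and whole trajectories can be more informative. We do not characterize trajectory logs, deviations that return to the data, or the unregularized problem at a single fixed reward.

## A Proof

For joint laws $p,p'$ of $(X,Y)$, the triangle inequality gives

$$\mathbb E_{X\sim p}\,\mathrm{TV}\big(p(\cdot|X),p'(\cdot|X)\big)\le2\,\mathrm{TV}(p,p').\tag{4}$$

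Both directions of the characterization use the following perturbation. Fix $x\in\mathcal M$, a step $k$ and $y\in\mathcal M_k$. Put $u=y-x_k$. For $t\in[0,1]$, let $x^t$ be $x$ with step $k$ replaced by $x_k+tu$. Since $\mathcal M$ is a product of convex sets, $x^t\in\mathcal M$. For $h\le k$, define

$$\xi=\sum_bu(b|s_k)Q_k^x(s_k,a_k,b)\in[-1,1],\qquad q_h(s,a)=\mathbb E_x[\xi\mid s_h=s,a_h=a].$$

Conditioning here means starting play at $(s,a)$. By the Markov property, the test (2) satisfies

$$\langle g,u\rangle=\mathbb E_x[\psi\,q_h].\tag{5}$$

**Lemma A.1.** *Let $\lambda=t/\tau$ and $\Delta_h(s,a)=Q_h^{x^t}(s,a)-Q_h^x(s,a)$, for $h\le k$.*

*(a) We have $|\Delta_h|\le t$ and $0\le\Delta_h-tq_h\le t^2/(2\tau)$. Moreover,*

$$0\le V(x^t)-V(x)-t\,\mathbb E_x\xi\le t^2/(2\tau).$$

*(b) If $\psi$ is centered under $\pi_x$ and $|\psi|\le1$, then at every $s\in S_h$,*

$$\big|\mathbb E_{a\sim\pi_{x^t}}\psi-\lambda\,\mathbb E_{a\sim\pi_x}[\psi q_h]\big|\le\tfrac32\lambda^2.$$

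*Proof.* (a) Values after step $k$ are unchanged, so $\Delta_k=tq_k$. Let $\delta_h=V_h^{x^t}-V_h^x$. The Bellman equations give

$$\delta_h(s)=\tau\log\mathbb E_{a\sim\pi_x}e^{\Delta_h(s,a)/\tau},\qquad\Delta_h(s,a)=\mathbb E_x[\delta_{h+1}\mid s,a]\quad(h<k).$$

Jensen's inequality and backward induction yield

$$tq_h(s,a)\le\Delta_h(s,a)\le\tau\log\mathbb E_x[e^{t\xi/\tau}\mid s,a].$$

The right side is at most $t$. By Hoeffding's lemma it is also at most $tq_h+t^2/(2\tau)$. The same argument applies to $V(x^t)-V(x)=\mathbb E\,\delta_1(s_1)$.

(b) Put $Z=\Delta_h(s,\cdot)/\tau$, so that $|Z|\le\lambda$. Let $f(\theta)$ be the mean of $\psi$ under the distribution proportional to $\pi_xe^{\theta Z}$. Then $f(0)=0$, $f(1)=\mathbb E_{\pi_{x^t}}\psi$ and $f'(0)=\mathbb E_{\pi_x}[\psi Z]$. Also,

$$|f''(\theta)|=\big|\mathbb E_\theta[(\psi-\mathbb E_\theta\psi)(Z-\mathbb E_\theta Z)^2]\big|\le2\lambda^2.$$

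Thus $|f(1)-f'(0)|\le\lambda^2$. Part (a) gives $|Z-\lambda q_h|\le\lambda^2/2$, which completes the proof. $\square$

### Proof of Proposition 4.3

By (2), $\omega_g(s)\le\mathbb P_x(s_k=s)$. In particular $\sum_s\omega_g(s)\le1$.

*Upper bound.* Subtract $\min_bg(s,b)$ at each state. This changes $\langle g,y\rangle$ by a known constant and makes $0\le g\le\omega_g$. With $\kappa=\kappa(\varepsilon/2)$, average $\min\{g(s,b)/\nu_k(s),\kappa\}$ over the step-$k$ pairs. The bias is at most $\varepsilon/2$. Each term lies in $[0,\kappa]$ and has mean at most 1, so its variance is at most $\kappa$. Chebyshev's inequality gives the claim.

*Lower bound.* Let $n=C(\varepsilon)<\infty$, and suppose $\sum_s(\omega_g-3n\nu_k)_+>2\varepsilon$ for some $g$. The set $E=\{s:\omega_g(s)>3n\nu_k(s)\}$ has $\nu_k(E)<1/(3n)$. Take two targets that agree outside $E$ and that maximize and minimize $g$, respectively, on $E$. Their test values differ by more than $2\varepsilon$, while their logs have total variation below $1/3$. No estimator succeeds on both with probability $2/3$, a contradiction. $\square$

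### Proof of Proposition 4.4

Call $x$ a *hybrid* if $x_k\in\{\mu_k,y_k\}$ for every $k$. Hybrids belong to $\mathcal M$.

*Changing one step.* Move step $k$ of a hybrid from one endpoint to the other along $x^t$, with direction $u=\pm(\mu_k-y_k)$. Fix $h\le k$. Under $\mathbb P_{x^t}$, the law of the prefix $(s_1,a_1,b_1,\dots,s_h,a_h)$ depends on $t$ only through the learner's policy, and it is smooth in $t$. Apply Lemma A.1(a) at base point $x^t$, for $t<1$, and rescale the direction. The derivative of the log-probability of the prefix is

$$\frac1\tau\sum_{j\le h}\big(q_j(s_j,a_j)-\bar q_j(s_j)\big).$$

Here $q_j$ is computed at $x^t$ in direction $u$, and a bar denotes the average over $\pi_{x^t}(\cdot|s_j)$.

Let $\sigma=\operatorname{sign}(q_j-\bar q_j)$. Then $\psi=(\sigma-\bar\sigma)/2$ defines an advantage test $g$ based at $x^t$. By (5),

$$\mathbb E_{x^t}|q_j-\bar q_j|=2\langle g,u\rangle\le2\alpha.$$

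Integrating over $t$ shows that the law of $(s_h,a_h)$ changes by at most $\beta:=H\alpha/\tau$ in total variation.

*Changing a suffix.* Fix $h$ and let $z=(\mu_1,\dots,\mu_{h-1},y_h,\dots,y_H)$. We reach $z$ from $\mu$ by at most $H$ changes, all at steps $k\ge h$. The laws of $(s_h,a_h)$ under $\mathbb P_\mu$ and $\mathbb P_z$ are therefore within $H\beta$. A best response at step $h$ depends only on the target's steps $h,\dots,H$, so $\pi_z=\pi_y$ at that step. By (4),

$$\mathbb E_\mu\,\mathrm{TV}\big(\pi_\mu(\cdot|s_h),\pi_y(\cdot|s_h)\big)\le2H\beta.$$

Coupling the policies until they first disagree gives $\mathrm{TV}(\mathbb P_\mu,\mathbb P^{\pi_y,\mu})\le2H^2\beta$.

*Bounding regret.* Let $L=\tau\sum_h\log(\pi_y(a_h|s_h)/\pi_\mu(a_h|s_h))$. The Bellman equations give $|L|\le2H$, and $\mathbb E_\mu L\le0$ because KL divergence is nonnegative. By (1),

$$V(\mu)-J(\pi_y,\mu)=\mathbb E^{\pi_y,\mu}L\le4H\cdot2H^2\beta=8H^4\alpha/\tau.$$

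For the last claim, consider two hybrids that differ at one step. Apply Lemma A.1(a) with $t=1$ and (5) with $\psi\equiv1$, once from each end. Their values differ by at most $\alpha$. Summing over steps proves the claim. $\square$

### Proof of Theorem 4.5

Use $m=\lceil18(K(\varepsilon_1)+\log(H/\varepsilon))\rceil$ batches, which fits the stated budget. By Hoeffding's inequality, each median has error above $\varepsilon_1$ with probability at most $e^{-m/18}$. A union bound gives $\mu^\star\in\mathcal C$ with probability at least $1-\varepsilon$. Assume this event.

Any two members of $\mathcal C$ differ by at most $2\varepsilon_1$ on tests in the nets. They therefore differ by at most $\alpha=3\varepsilon_1$ on all tests. Proposition 4.4 bounds the regret by $8H^4\alpha/\tau\le\varepsilon$.

In the risk-free version, $\mu^\star\in\mathcal C$ gives $\hat v\le J(\hat\pi,\mu^\star)$. Both parts of Proposition 4.4 give

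$$\hat v\ge\min_{\mu\in\mathcal C}J(\pi_{\mu^\star},\mu)\ge V(\mu^\star)-H\alpha-8H^4\alpha/\tau\ge V(\mu^\star)-\varepsilon.\qquad\square$$

### Proof of Theorem 4.6

We first prove the compression lemma.

**Lemma A.2.** *Let $\mathcal G$ be a set of step-$k$ tests. Suppose there are distributions $\mathsf P_g\le e^\ell\mathsf P$ for $g\in\mathcal G$ and $\mathsf Q_y\le e^{\ell'}\mathsf Q$ for $y\in\mathcal M_k$, where $\mathsf P,\mathsf Q$ are fixed distributions on finite sets. Let $\phi$ be one function with values in $[-1,1]$, and put $\Phi(g,y)=\mathbb E\,\phi(U,W)$ for independent $U\sim\mathsf P_g$ and $W\sim\mathsf Q_y$. Suppose there are numbers $c_g$ and $\gamma\in(0,1]$ such that, with $\zeta=\gamma\varepsilon$,*

$$|\Phi(g,y)-c_g-\gamma\langle g,y\rangle|\le\zeta/8\quad\text{for all }g,y.\tag{6}$$

*Then $\mathcal G$ has an $\varepsilon$-net of size at most $2e^{\ell m}$, where $m=\lceil512(\ell'+\log(128/\zeta))/\zeta^2\rceil$.*

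*Proof.* Take a maximal subset of $\mathcal G$ with pairwise distances above $\varepsilon$. It is an $\varepsilon$-net. For distinct members $g,g'$, choose $y,y'$ with $\langle g-g',y-y'\rangle>\varepsilon$. By (6),

$$[\Phi(g,y)-\Phi(g',y)]-[\Phi(g,y')-\Phi(g',y')]>\zeta/2.$$

Hence $\sup_y|\Phi(g,y)-\Phi(g',y)|>\zeta/4$. The following sets are therefore disjoint for distinct members of the net:

$$E_g=\Big\{(u_1,\dots,u_m):\ \sup_y\Big|\frac1m\sum_j\mathbb E_{W\sim\mathsf Q_y}\phi(u_j,W)-\Phi(g,y)\Big|\le\frac\zeta8\Big\}.$$

Draw $U_1,\dots,U_m$ independently from $\mathsf P_g$. Call $w$ *bad* if $\frac1m\sum_j\phi(U_j,w)$ differs from its expectation by more than $\zeta/16$. By Hoeffding's inequality, each $w$ is bad with probability at most $2e^{-m\zeta^2/512}$. By Markov's inequality, with probability at least $1/2$,

$$\mathsf Q(\text{bad})\le4e^{-m\zeta^2/512}\le e^{-\ell'}\zeta/32.$$

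On this event, $\mathsf Q_y(\text{bad})\le\zeta/32$ for all $y$ simultaneously. The supremum in the definition of $E_g$ is then at most $\zeta/16+2\zeta/32=\zeta/8$.

Thus $\mathsf P_g^{\otimes m}(E_g)\ge1/2$, and so $\mathsf P^{\otimes m}(E_g)\ge e^{-\ell m}/2$. Disjointness proves the bound. $\square$

We now prove the theorem. Set

$$\lambda=\frac\varepsilon{24H},\qquad t=\tau\lambda,\qquad\eta=2^{-16}\tau(\lambda\varepsilon)^2.$$

Then $\eta=c\tau\varepsilon^4/H^2$ with $c=2^{-16}/576$. Assume $n=n(\eta)$ is finite, and fix an algorithm attaining it. Fix any $\nu\in\mathcal N$ and a step $k$.

*Step 1: two independent records.* For each $g\in\mathcal G_k$, fix a representation $(x,h,\psi)$. The record $U\sim\mathsf P_g$ contains:

- a log of size $n$ of the target $x$;
- an independent history $\mathsf h=(s_1,a_1,b_1,\dots,s_h)$ drawn from $\mathbb P_x$;
- signs $\sigma\in\{-1,1\}^A$, drawn given $\mathsf h$ with $\mathbb E\sigma_a=\psi(s_h,a)$.

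The record $W\sim\mathsf Q_y$ contains $n$ step-$k$ pairs, with states from $\nu_k$ and actions from $y$.

Define $\mathsf P$ and $\mathsf Q$ by making all actions, all signs and the length $h$ uniform. Keep $\nu$ and the game's dynamics unchanged, so that their factors cancel in the likelihood ratios. We may take

$$\ell=nH\log|B|+H\log(|A||B|)+|A|+\log H,\qquad\ell'=n\log|B|.$$

This cancellation is why the number of states does not enter the bound.

*Step 2: running the algorithm.* Independently replace each step-$k$ pair in the log of $U$ by the corresponding pair of $W$, with probability $t$. Run the algorithm on the result to obtain $\hat\pi$. Define

$$\phi(U,W)=\mathbb E\Big[\sum_a\hat\pi(a|\mathsf h)\,\sigma_a\ \Big|\ U,W\Big],$$

averaging over the replacement coins and the algorithm's coins. This function depends on neither $g$ nor $y$.

The mixed log has exactly the law of a log of $x^t\in\mathcal M$, and it is independent of $(\mathsf h,\sigma)$. The algorithm's guarantee, (1) and Pinsker's inequality give

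$$\mathbb E\,\mathrm{TV}(\mathbb P^{\hat\pi,x^t},\mathbb P_{x^t})\le\eta+\sqrt{\eta/(2\tau)}\le2\sqrt{\eta/\tau}.$$

By (4), the expected distance between $\hat\pi(\cdot|\mathsf h)$ and $\pi_{x^t}(\cdot|s_h)$ is at most $4\sqrt{\eta/\tau}$ when $\mathsf h$ is drawn from $\mathbb P_{x^t}$.

Our history is drawn from $\mathbb P_x$ instead. The two targets agree before step $h\le k$, and Lemma A.1(a) gives $\pi_x\le e^{2\lambda}\pi_{x^t}$. The likelihood ratio of $\mathsf h$ is therefore at most $e^{2\lambda H}\le2$. Since $|\psi|\le1$,

$$\Big|\Phi(g,y)-\mathbb E_{s_h\sim\mathbb P_x}\mathbb E_{a\sim\pi_{x^t}}\psi(s_h,a)\Big|\le16\sqrt{\eta/\tau}=\lambda\varepsilon/16.$$

Lemma A.1(b) and (5) now give

$$|\Phi(g,y)-\lambda\langle g,y-x_k\rangle|\le\lambda\varepsilon/16+\tfrac32\lambda^2\le\lambda\varepsilon/8.$$

This is (6), with $\gamma=\lambda$ and $c_g=-\lambda\langle g,x_k\rangle$.

*Step 3: entropy.* Lemma A.2 gives $K(\varepsilon)\le\log2+\ell m$. Both $\ell$ and $m$ are at most $n$ times a polynomial in the stated parameters. Hence $K(\varepsilon)\le\Lambda^2n^2$.

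*Step 4: coverage.* Fix $g$. A real log of size $2n$ provides one draw of $(U,W)$ with $y=\mu^\star_k$, as follows. Relabel its first half with actions from $x$, simulate $\mathsf h$ and $\sigma$ in the known game, and use the step-$k$ pairs of the second half as $W$. This does not require knowing $\nu$.

Average $\phi$ over $\lceil12/\zeta^2\rceil$ independent draws. By Chebyshev's inequality, the average is within $\zeta/2$ of its mean with probability at least $2/3$. Subtract $c_g$ and divide by $\gamma$. By (6), which holds for every $\nu\in\mathcal N$, the error is below $\varepsilon$. Thus $C(\varepsilon)\le2n\lceil12/\zeta^2\rceil\le\Lambda n$.

*Step 5: risk-free adaptation.* Let $n=n^+(\eta)$. Steps 1–4 still cover the advantage tests. For a value test based at $x$, let $U$ contain only the log of $x$. Mix the logs as before, and let $\phi$ be the conditional expectation of $\hat v$ clipped to $[0,1]$. Then $|\Phi(g,y)-V(x^t)|\le2\eta$. Lemma A.1(a) and (5) give

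$$|\Phi(g,y)-V(x)-t\langle g,y-x_k\rangle|\le2\eta+t\lambda/2\le t\varepsilon/8.$$

This is (6) with $\gamma=t$ and $c_g=V(x)-t\langle g,x_k\rangle$. Steps 3 and 4 apply again. The union of the two nets covers $\mathcal G_k^+$, which completes the proof. $\square$

### Proof of Theorem 4.8

Write $J_r$ for the unregularized return under reward $r$.

*Upper bound.* Fix $r$. Draw $L=\lceil e^{\Gamma(\varepsilon/2)+1}\log(2/\varepsilon)\rceil$ policies from a distribution within 1 of the infimum in the definition of $\Gamma(\varepsilon/2)$. With probability at least $1-\varepsilon/2$, one of them is an $\varepsilon/2$-best response.

For each candidate $\pi$, run risk-free TCA with blueprint $\pi$, $\tau=1$ and accuracy $\varepsilon/4$. Take the median certificate over $O(\log(L/\varepsilon))$ independent logs, shared among the candidates. With probability at least $1-\varepsilon/2$, every median lies in $[J_r(\pi,\mu^\star)-\varepsilon/4,\,J_r(\pi,\mu^\star)]$. Return the candidate with the largest median, together with that median. Theorem 4.5 gives the stated sample size.

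*Lower bound.* Fix $r$ and a deterministic Markov policy $\pi$. Define

$$r'_h(s,a,b)=\frac{r_h(s,a,b)+\mathbf 1\{a=\pi(s)\}}{H+1}.$$

Before scaling, a first deviation from $\pi$ loses a bonus of 1 and gains at most 1 from $r$. So $\pi$ is optimal under $r'$ against every target, with value $(J_r(\pi,\mu)+H)/(H+1)$. A certificate for $r'$ at accuracy $\eta/(2H)$ therefore gives one for $J_r(\pi,\mu^\star)$ at accuracy $\eta$. Theorem 4.6, with blueprint $\pi$ and $\tau=1$, bounds $C_0$ and $K_0$.

For $\Gamma$, let $n=n_0(\varepsilon/2)$, fix $r$ and $\nu$, and run the algorithm on a log with uniformly random actions. For each $\mu$, its output is $\varepsilon/2$-optimal with probability at least $\frac12|B|^{-nH}$. Now draw a deterministic policy by sampling the output's action independently at every state. Each state is visited at most once, so the expected return is preserved. By Markov's inequality, an $\varepsilon/2$-optimal output yields an $\varepsilon$-optimal draw with probability at least $1/2$. Hence $\Gamma(\varepsilon)\le nH\log|B|+\log4$. Since $n_0$ is nonincreasing, the claim follows after enlarging the universal polynomial $\Lambda$. $\square$

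### Proof of Proposition 6.1

Tests at odd steps have seminorm zero. Fix an even step $k$. The function $Q^x_k$ does not depend on the learner's action, so advantage tests with $h=k$ vanish. Every other test has the form

$$g(s,b)=w(s)Q_k^x(s,b),\qquad w=\nu_k\cdot T_{k-1}^*f,\qquad f(z)=\frac{\mathbb E_x[\psi\,\mathbf 1\{z_{k-1}=z\}]}{\rho_{k-1}(z)}.$$

We have $\|f\|_2\le\sqrt D$ and $|w(s)|\le\mathbb P_x(s_k=s)\le D\nu_k(s)$. Proposition 4.3 gives the bound on $C^+$.

For $k<H$, the function $Q^x_k$ depends on $x$ only through $v=T_{k+1}V^x_{k+2}$, where $\|V^x_{k+2}\|_2\le1$. For $k=H$ it does not depend on $x$, and we put $v=0$.

Compare two tests, marking the second by primes. The soft maximum is 1-Lipschitz in the supremum norm. Hence $\sum_s|w'(s)|\max_b|Q-Q'|$ is at most the expectation of $|v-v'|(z_{k+1})$ under a pair of Markov policies. This pair follows $\mathbb P_{x'}$ until step $k$ and takes the maximizing actions at steps $k$ and $k+1$. By assumption and Cauchy–Schwarz, the expectation is at most $\sqrt D\|v-v'\|_2$. Writing $g-g'=(w-w')Q+w'(Q-Q')$, we obtain

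$$\|g-g'\|\le\|T^*_{k-1}(f-f')\|_2+2\sqrt D\,\|v-v'\|_2.$$

Each $T_h$ and its adjoint is a contraction. Take a $\theta$-net of the unit ball in its top singular subspace, which has dimension at most $R(\theta)$. This partitions the image of the unit ball into at most $(3/\theta)^{R(\theta)}$ cells of diameter at most $4\theta$.

Apply such partitions to $T^*_{k-1}f/\sqrt D$ and to $v$. The tests fall into at most $(3/\theta)^{2R(\theta)}$ cells of diameter at most $12\theta\sqrt D=\varepsilon$. One test from each nonempty cell gives the required net. $\square$
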